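\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hX}{\hat X}
\newcommand{\be}{\bar\eta}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\mathcal{L}}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Mixing Bounds for Hidden Non-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich (2006) showed that a hidden Markov process inherits the $\eta$-mixing bounds of its underlying chain, and that a single coefficient can increase when the underlying process is not Markov. We determine how much a memoryless channel can increase the norm of the mixing matrix $\Delta$. For strictly positive Markov chains of order $r$, the best factor for $\|\Delta\|_\infty$ is $r$. For arbitrary processes of length $n$, the best factor for $\|\Delta\|_\infty-1$ is an explicit number asymptotic to $2n/e$. For a summable mixing rate $(h_k)$ satisfying a doubling condition, the largest observed norm has order $1+\sum_{k<n}kh_k$. One stationary binary process attains this order under every nontrivial binary symmetric channel. In particular, for any $a>1$, arbitrarily weak noise can turn a norm that stays below $1.01$ into one of order $n/\log^a n$.
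\end{abstract}

\section{Introduction}

Several concentration inequalities for a dependent sequence $X=(X_1,\dots,X_n)$ are expressed through the same mixing coefficients. Write $X_i^j=(X_i,\dots,X_j)$, and for $1\le i<j\le n$ put
\[
\be_{ij}(X)=\sup_{y,w,w'}\TV{\law(X_j^n\mid X_1^i=yw)-\law(X_j^n\mid X_1^i=yw')}.
\]
Here $y$ is a word of length $i-1$, and $w,w'$ are symbols such that $yw$ and $yw'$ have positive probability. Let $\Delta(X)$ be the upper triangular matrix with unit diagonal and entries $\be_{ij}(X)$ above it. Let $\Gamma(X)$ be its entrywise square root.

Samson \cite{samson} proved that, for $X_i\in[0,1]$, a convex function $f$ that is $1$-Lipschitz in the Euclidean metric satisfies
\begin{equation}\label{eq:samson}
\P\{|f(X)-\E f(X)|>t\}\le 2\exp\left(-\frac{t^2}{2\|\Gamma\|_2^2}\right).
\end{equation}
For countable alphabets and $f$ that is $1$-Lipschitz in the normalized Hamming metric, Kontorovich and Ramanan \cite{KR} obtained
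\begin{equation}\label{eq:KR}
\P\{|f(X)-\E f(X)|>t\}\le 2\exp\left(-\frac{nt^2}{2\|\Delta\|_\infty^2}\right).
\end{equation}
The norms are operator norms, so $\|\Delta\|_\infty$ is the largest row sum. A version of \eqref{eq:KR} with $\|\Delta\|_2$ is due to Chazottes, Collet, K\"ulske and Redig \cite{CCKR}.

Suppose that $X$ is a noisy observation of a hidden process $\hX$. When $\hX$ is Markov with contraction coefficients $\theta_k$, Kontorovich \cite{K06} showed that $\be_{ij}(X)\le\theta_i\cdots\theta_{j-1}$, the bound already known for $\hX$. He also gave a numerical example of length four, with a non-Markov binary $\hX$ and a binary symmetric channel, in which $\be_{24}(X)>0.06$ while $\be_{24}(\hX)$ is arbitrarily small. That example concerns one entry, whereas \eqref{eq:samson} and \eqref{eq:KR} depend on a norm. It leaves open whether some comparison of norms survives without the Markov property, perhaps under stationarity or weak noise.

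In this paper we find the possible loss in three settings. For a strictly positive hidden chain of order $r$,
\[
\|\Delta(X)\|_\infty\le r\,\|\Delta(\hX)\|_\infty ,
\]
and $r$ cannot be reduced. For a general hidden process, the exact constant comparing $\|\Delta(X)\|_\infty-1$ with $\|\Delta(\hX)\|_\infty-1$ is asymptotic to $2n/e$. Our main result concerns processes with $\be_{ij}(\hX)\le h_{j-i}$, where $h$ is summable and satisfies a doubling condition. The hidden norm is then at most $1+\sum_k h_k$, while the worst observed norm has order
\[
1+\sum_{k<n}k\,h_k .
\]
The example attaining this order is stationary and binary, and it works for every crossover probability other than $0$, $\frac12$ and $1$.

The upper bounds are short, and most of the work lies in the examples. The closest earlier constructions, apart from the one in \cite{K06}, are Kontorovich's measures with prescribed $\eta$-coefficients \cite{K06b,K07}; these do not involve a channel. The first inequality of Lemma~\ref{lem:diam} below is the usual data processing argument for $\phi$-type coefficients (compare \cite{samson,AV}). The idea of exposing hidden dependence by conditioning on an atypical observation comes from the study of non-Gibbsian measures \cite{EFS}. Loss of regularity under single-site maps is studied in \cite{RW,JOP}, for the continuity of conditional probabilities rather than for $\be_{ij}$.

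\section{Bounding $\be_{ij}$ for hidden/observed pairs}

\subsection{Definition of a hidden/observed pair}

All alphabets are countable. A {\bf memoryless channel} is a sequence of probability kernels $q_\ell(\cdot\mid\cdot)$. Given a {\bf hidden} process $\hX$, the {\bf observed} process $X$ is defined by
\[
\P\{X_1^n=x\mid\hX_1^n=\hat x\}=\prod_{\ell=1}^n q_\ell(x_\ell\mid\hat x_\ell).
\]
The {\bf binary symmetric channel} with crossover probability $p$ changes the sign of each $\pm1$ symbol with probability $p$. The {\bf erasure channel} with parameter $\rho$ replaces each symbol by a blank with probability $\rho$.

A process of length $n$ is {\bf strictly positive} if every word of length $n$ has positive probability. For an infinite process, $\be_{ij}$ and $\Delta$ refer to the first $n$ symbols; there is no conditioning on symbols before time $1$.

We call a positive sequence $(h_k)_{k\ge1}$ a {\bf regular rate} if it is nonincreasing and summable, and satisfies the doubling condition
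\begin{equation}\label{eq:regular}
0<\inf_k\frac{h_{2k}}{h_k}\le\sup_k\frac{h_{2k}}{h_k}<1 .
\end{equation}
Examples are the positive multiples of $k^{-a}$ and of $1/(k\log^a(k+1))$, for $a>1$.

\subsection{Statement of results}

\begin{thm}\label{thm:order}
Let $\hX$ be a strictly positive Markov chain of order $r\ge1$, not necessarily homogeneous. For every memoryless channel,
\begin{equation}\label{eq:order}
\Delta_{ij}(X)\le\sum_{k=i}^{\min(i+r-1,\,n)}\Delta_{kj}(\hX).
\end{equation}
Hence $\|\Delta(X)\|_s\le r\|\Delta(\hX)\|_s$ for $1\le s\le\infty$. For $s=\infty$ no constant smaller than $r$ works for all $n$, even for binary chains with homogeneous transitions and an erasure channel with any fixed $\rho\in(0,1)$.
\end{thm}

For $r=1$ this says that $\be_{ij}(X)\le\be_{ij}(\hX)$, which gives the bound of \cite{K06} for strictly positive chains.

\begin{thm}\label{thm:general}
For $n\ge2$ let
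\[
\kappa_n=\max_{1\le d\le n-1}\ d\left(2\sum_{l=d}^{n-1}\frac1l-\frac1{n-1}\right)=\frac{2n}{e}+O(1).
\]
Every hidden/observed pair of length $n$ satisfies
\[
\|\Delta(X)\|_\infty-1\le\kappa_n\bigl(\|\Delta(\hX)\|_\infty-1\bigr).
\]
For each $n$ the constant $\kappa_n$ is best possible, even with three hidden symbols.
\end{thm}

\begin{thm}\label{thm:main}
Let $(h_k)$ be a nonnegative sequence, and put $H_n=1+\sum_{k<n}kh_k$.
\begin{enumerate}
\item[(a)] If $\be_{ij}(\hX)\le h_{j-i}$ for all $i<j\le n$, then for every memoryless channel
\[
\be_{ij}(X)\le2\sum_{k=j-i}^{n-1}h_k,\qquad \|\Delta(X)\|_\infty\le 2H_n,\qquad\|\Delta(X)\|_2\le2H_n .
\]
\item[(b)] If $h$ is a regular rate, there is a stationary $\{-1,1\}$-valued process $\hX$ with $\be_{ij}(\hX)\le h_{j-i}$ for all $n$ and all $i<j\le n$, and with the following property. For every $p\in(0,1)\setminus\{\frac12\}$ there is $c=c(p,h)>0$ such that the output $X$ of the binary symmetric channel with crossover probability $p$ satisfies
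\begin{equation}\label{eq:entry}
\be_{ij}(X)\ge c\,(j-i)\,h_{j-i}\qquad\text{whenever }\min(i,n-i)\ge400(j-i).
\end{equation}
Moreover, $\|\Delta(X)\|_\infty\ge cH_n$ and $\|\Delta(X)\|_2\ge cH_n$ for all $n$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:rates}
Let $h_k$ be a small multiple of $1/(k\log^a(k+1))$, with $a>1$. Then $\|\Delta(\hX)\|_\infty\le1.01$ for all $n$, while $\|\Delta(X)\|_\infty$ has order $n/\log^an$. No summable rate permits a norm of at least $cn/\log n$ for all large $n$, because $\sum_n H_n/n^2\le2+\sum_kh_k$.

For $h_k=k^{-a}$ with $a>1$, the entrywise bounds in (a) and (b) have the same order, $(j-i)^{1-a}$. Thus the noise costs exactly one power. The exponent needed to guarantee a bounded $\|\Delta\|_\infty$ rises from $a>1$ to $a>2$. The condition $a>2$ keeps $\|\Gamma(\hX)\|_2$ bounded, but $\|\Gamma(X)\|_2$ is bounded for all such pairs if and only if $a>3$.
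\end{rem}

\subsection{Notational conventions}

Hidden objects carry a hat, and juxtaposition of words denotes concatenation. Total variation is $\TV{\mu-\mu'}=\sup_A|\mu(A)-\mu'(A)|$. Two laws on $\{-1,1\}$ with means $m,m'$ are therefore at distance $|m-m'|/2$. A \emph{fair} sign is uniform on $\{-1,1\}$, and we often write $\pm$ for $\pm1$. Intervals are intervals of integers.

In \S\ref{sec:main}, the positive constants $c,C$ depend only on $h$, and $c_p$ depends only on $h$ and $p$. They may change from line to line.

\subsection{Proof of the upper bounds}

Let
\[
d_{ij}=\sup_{x,x'}\TV{\law(\hX_j^n\mid\hX_1^i=x)-\law(\hX_j^n\mid\hX_1^i=x')},
\]
where now $x$ and $x'$ may differ in all their coordinates.

\begin{lem}\label{lem:diam}
For every hidden/observed pair and $i<j$,
\[
\be_{ij}(X)\le d_{ij}\le\be_{1j}(\hX)+2\sum_{k=2}^i\be_{kj}(\hX).
\]
\end{lem}

\begin{proof}
Given $X_1^i$, the law of $\hX_j^n$ is a mixture of the laws $\law(\hX_j^n\mid\hX_1^i=x)$. The law of $X_j^n$ is the image of this mixture under a fixed kernel. Neither operation increases the total variation diameter, which proves the first inequality.

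For the second, fix an event $A$ determined by $\hX_j^n$ and put $P_k(x)=\P\{A\mid\hX_1^k=x\}$. Since $P_{k-1}(y)$ is an average of the numbers $P_k(yw')$, we have for $k<j$
\begin{equation}\label{eq:increments}
|P_k(yw)-P_k(yw')|\le\be_{kj}(\hX),\qquad|P_k(yw)-P_{k-1}(y)|\le\be_{kj}(\hX).
\end{equation}
Use the second bound to shorten both $x$ and $x'$ to one symbol, and then apply the first.
\end{proof}

Theorem~\ref{thm:main}(a) follows at once: the entrywise bound is Lemma~\ref{lem:diam}, and it bounds every row sum and every column sum of $\Delta(X)$ by $2H_n$.

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:order}]
If $i\le j<i+r$, the right side of \eqref{eq:order} contains $\Delta_{jj}(\hX)=1$. Suppose that $j\ge i+r$, and keep the notation $P_k$. Let $x$ have length $i$ and let $z$ have length $i+r-1$. By the Markov property and strict positivity,
\[
P_{i+r-1}(z)=P_{i+r-1}(x_1^{i-1}z_i^{i+r-1}).
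\]
The word on the right is obtained from $x$ by replacing its last symbol and appending $r-1$ more. By \eqref{eq:increments},
\[
P_{i+r-1}(z)\le P_i(x)+\sum_{k=i}^{i+r-1}\be_{kj}(\hX).
\]
Every $P_i(x')$ is an average of values of $P_{i+r-1}$, so $d_{ij}$ is at most the last sum. This proves \eqref{eq:order}. Its right side is a sum of $r$ vertical shifts of $\Delta(\hX)$, which gives the norm bounds.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:general}]
Put $D=\|\Delta(\hX)\|_\infty-1$. The coefficient $\be_{kj}$ is nonincreasing in $j$, so for $k\le i$
\[
\sum_{j>i}\be_{kj}(\hX)\le D\,\frac{n-i}{n-k}.
\]
Lemma~\ref{lem:diam} now gives
\[
\sum_{j>i}\be_{ij}(X)\le D(n-i)\left(\frac1{n-1}+\sum_{k=2}^i\frac2{n-k}\right)\le\kappa_nD .
\]
The expression maximized in $\kappa_n$ is $2d\log(n/d)+O(1)$, whence $\kappa_n=2n/e+O(1)$.
\end{proof}

\subsection{Proof that the constants $r$ and $\kappa_n$ are sharp}

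\begin{proof}[Sharpness in Theorem~\ref{thm:order}]
Fix $\gamma,\delta\in(0,1)$, and let $\hX_1,\dots,\hX_r$ be independent fair signs. Each later site independently chooses a lag, equal to $1$ with probability $\gamma$ and to $r$ otherwise. With probability $\delta$ the site is \emph{fresh} and receives a new fair sign. Otherwise it copies its \emph{parent}, the site at the chosen lag. This is a strictly positive chain of order $r$.

Put $s=\lceil\delta^{-1/2}\rceil$. Call a stretch of $s$ sites after time $r$ \emph{good} if it has no fresh site and contains $r$ consecutive sites with lag $1$. The last $r$ sites of a good stretch, and the site preceding them, have a common ancestor. A stretch fails to be good with probability at most
\[
\omega=s\delta+(1-\gamma^r)^{\lfloor s/r\rfloor},
\]
which tends to $0$ as $\delta\to0$ with $\gamma$ fixed.

\emph{The hidden norm.} Continue two histories that differ only at $i$, using the same random choices. The continuations differ on the set $\mathcal D$ consisting of $i$ and its descendants. Hence the $i$th row sum of $\Delta(\hX)$ is at most $\E(\max\mathcal D-i+1)$. The expected number of descendants in generation $k$ is at most $(1-\delta)^k$, so $\E|\mathcal D|\le1/\delta$.

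Consecutive elements of $\mathcal D$ are at distance at most $r$. Therefore
\[
\max\mathcal D-i+1\le|\mathcal D|+rN,\qquad N=\#\{t>i:t\in\mathcal D,\ t-1\notin\mathcal D\}.
\]
If $t\ge i+r+s$ is counted in $N$, then $\mathcal D$ meets $(t-s-r,t-s]$ and the stretch $(t-s,t]$ is not good. These two events are independent. Summing over $t$ gives $\E N\le r+s+\omega r/\delta$. Thus, uniformly in $n$,
\begin{equation}\label{eq:hiddennorm}
\|\Delta(\hX)\|_\infty\le(1+o(1))/\delta\qquad(\delta\to0).
\end{equation}

\emph{The observed norm.} Take $i=r+s$ and put $u_t=\E\hX_i\hX_t$. Since $(r,i]$ is good with probability at least $1-\omega$, we have $u_t\ge1-2\omega$ for $i-r<t\le i$. For $t>i$,
\[
u_t=(1-\delta)\bigl(\gamma u_{t-1}+(1-\gamma)u_{t-r}\bigr).
\]
So $u_t$ decays geometrically, and summing the recursion gives
\[
\delta\sum_{t>i}u_t=(1-\delta)\Bigl(\gamma+(1-\gamma)\sum_{t=i-r+1}^iu_t\Bigr)\longrightarrow\gamma+(1-\gamma)r\qquad(\delta\to0).
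\]
Let $y$ consist of $i-1$ blanks and take $w=+1$, $w'=-1$. As a test function use the first nonblank symbol of $X_j^n$, or $0$ if there is none. This yields
\[
\be_{ij}(X)\ge\sum_{t=j}^n(1-\rho)\rho^{t-j}u_t .
\]
Summing over $j$, we get $\liminf_n\|\Delta(X)\|_\infty\ge\sum_{t>i}u_t-1/(1-\rho)$. Compare this with \eqref{eq:hiddennorm}, and let $\delta\to0$ and then $\gamma\to0$.
\end{proof}

\begin{proof}[Sharpness in Theorem~\ref{thm:general}]
Let $d$ attain the maximum in $\kappa_n$, and put $i=n-d$. If $i=1$ then $\kappa_n=1$, and the noiseless channel gives equality. Otherwise set
\[
a_1=\frac D{n-1},\qquad a_k=\frac{2D}{n-k}\quad(2\le k\le i),
\]
with $D>0$ so small that $\sum_ka_k\le1$. Let $\sigma$ be a fair sign and let $B_2,\dots,B_i$ be Bernoulli$(\delta)$ variables, all independent. Define
\[
\hX_1=\sigma,\qquad\hX_k=B_k\ \ (1<k<i),\qquad\hX_i=\sigma B_i,\qquad\hX_k=0\ \ (i<k<n).
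\]
Given these, let $\hX_n$ be a sign with mean $\sigma(a_1+\sum_{k=2}^ia_kB_k)$.

For $2\le k\le i$ we have $\be_{kj}(\hX)=a_k/2=D/(n-k)$. All the $B_k$ vanish with probability at least $1-n\delta$, so $\be_{1j}(\hX)\le a_1+n\delta$. The remaining coefficients are zero. Hence $\|\Delta(\hX)\|_\infty-1\le D+n^2\delta$.

Let the channel erase the first symbol and transmit the others unchanged. Given $X_2=\dots=X_{i-1}=1$ and $X_i=\pm1$, the mean of $X_n$ is $\pm\sum_ka_k$. Therefore
\[
\|\Delta(X)\|_\infty-1\ge(n-i)\sum_ka_k=\kappa_nD .
\]
Let $\delta\to0$.
\end{proof}

\subsection{Proof of the main lower bound}\label{sec:main}

We begin with a nonstationary example that displays the mechanism. Let $n=2m+2$. Let $\sigma=\hX_1$ and $\hX_2,\dots,\hX_{m+1}$ be independent fair signs, and let $\bar Z$ be the average of the latter $m$. Given these, let $\hX_{m+2}$ and $\hX_n$ be independent signs with mean $\eps\sigma\bar Z^2$, where $0<\eps\le1$. All other symbols are independent fair signs. Since $\E\bar Z^2=1/m$ and one symbol changes $\bar Z^2$ by at most $4/m$, we have $\|\Delta(\hX)\|_\infty\le1+8\eps$.

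Now apply a binary symmetric channel, put $\beta=1-2p$, and condition on $X_1=\dots=X_{m+1}=1$. The average $\bar Z$ is now near $\beta$, while $\sigma$ is still uncertain. The conditional covariance of $X_{m+2}$ and $X_n$ is
\[
\beta^2\eps^2\Var(\sigma\bar Z^2)\ge\eps^2\beta^6(1-\beta^2),
\]
the variance being conditional as well. It is a lower bound for $\be_{m+2,j}(X)$ for every $j>m+2$. So $\|\Delta(X)\|_\infty$ grows linearly in $n$.

A stationary version must place this mechanism at every position and every scale, which raises two difficulties. The influences of the overlapping copies must not accumulate; for this we replace $\bar Z$ by a correlation with the Rudin--Shapiro sequence. Also, a window that starts just after $\sigma$ conceals $\sigma$ even without noise. To prevent this from creating dependence, each biased symbol is multiplied by a private random key.

\paragraph{Step 1: the construction.}
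Let $\xi=(\xi_t)_{t\in\mathbb Z}$ be a sequence of signs. It has a {\bf slot} at $t$ if
\[
\xi_t^{t+12}=(+,+,+,+,+,+,-,\tau,f_1,f_2,f_3,f_4,-)
\]
for some signs $\tau,f_1,\dots,f_4$. Distinct slots are disjoint, since the six initial pluses of a later overlapping slot would cover one of the two prescribed minuses. The slot is a {\bf key} if $\tau=+$ and a {\bf readout} if $\tau=-$. The letters $f_1,\dots,f_4$, at positions $t+8,\dots,t+11$, are {\bf free}, and the {\bf value} of the slot is
\[
\tfrac14(f_1-f_2)(f_3-f_4).
\]
Let $U_t$ be the value of the key at $t$ and $R_t$ the value of the readout at $t$. Each is defined to be $0$ if there is no such slot.

The {\bf skeleton} $Z$ is obtained from $\xi$ by replacing the free letters by $0$. Because slots are disjoint, changing free letters creates and destroys no slots. Consequently, under any product measure, the free letters are conditionally independent given $Z$ and retain their original laws.

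Whether $t$ is free depends only on letters within distance $12$ of $t$, and does not depend on $\xi_t$. Under a product measure we therefore have
\begin{equation}\label{eq:meanZ}
\E Z_t=\E\xi_t\cdot\P\{t\text{ is not free}\}.
\end{equation}
Among any $13$ consecutive sites at most $4$ are free. So at most half the sites of an interval of length at least $32$ are free.

A {\bf scale} is a power of two that is at least $64$; the letters $K,L$ always denote scales. Let $\varrho_0,\varrho_1,\dots$ be the Rudin--Shapiro signs. We use only the fact \cite{rudin} that
\[
\Bigl|\sum_{k<N}\varrho_kz^k\Bigr|^2\le2N\qquad\text{if }|z|=1\text{ and }N\text{ is a power of two.}
\]
For $I=[b,b+L)$ define two statistics of the middle half of $I$:
\[
S(I)=\frac2L\sum_{k=0}^{L/2-1}Z_{b+L/4+k},\qquad
T(I)=\frac2L\sum_{k=0}^{L/2-1}\varrho_{\lfloor k/4\rfloor}Z_{b+L/4+k}.
\]
They lie in $[-1,1]$ and depend only on the letters in $I$. One letter changes them by at most $C/L$. By McDiarmid's inequality \cite{mcd}, under any product measure,
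\begin{equation}\label{eq:mcd}
\P\{|S(I)-\E S(I)|\ge u\}\le2e^{-cLu^2},\qquad\text{and likewise for }T(I).
\end{equation}
Call $I$ {\bf high} if $S(I)>L^{-1/4}$. For independent fair letters, \eqref{eq:meanZ} and \eqref{eq:mcd} give
\begin{equation}\label{eq:fair}
\P\{I\text{ is high}\}\le2e^{-c\sqrt L},\qquad\E\,T(I)^4\le C/L^2 .
\end{equation}
We also have, for every sequence $\xi$ and every $b_0$,
\begin{equation}\label{eq:parseval}
\sum_{b=b_0}^{b_0+L-1}T([b,b+L))^2\le32 .
\end{equation}
Indeed, these values of $T$ are outputs of a linear filter applied to at most $2L$ entries of $Z$. The squared modulus of its transfer function is at most $(2/L)^2\cdot4^2\cdot2(L/8)=16/L$. Parseval's identity gives \eqref{eq:parseval}.

Let $\lambda(v)$ be the least scale $K$ for which $[v+K,v+2K)$ is not high. Let $\lambda'(t)$ be the least scale $K$ for which $[t-2K,t-K)$ is not high. Either is $\infty$ if no such scale exists. Fix a small $\eps>0$. For $v\in\mathbb Z$ and a scale $L$, define the {\bf near} and {\bf far} weights
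\begin{align*}
G_{v-13,\,v+5L}&=\eps\,\ind\{\text{key at }v,\ \lambda(v)=L,\ \lambda'(v+5L)=L\},\\
G_{v,\,v+8L}&=\eps Lh_L\,\ind\{\text{readout at }v+13,\ \lambda(v)=L\}\;T([v+2L,v+3L))^4 .
\end{align*}
Put $G_{a,t}=0$ if $t-a$ has neither of the forms $5L+13$ and $8L$. The weights have three properties.
\begin{enumerate}
\item[(G1)] $G_{a,t}$ is a function of the skeleton and depends only on $\xi_{a+13}^{t-1}$. It vanishes unless there is a slot at $a+13$.
\item[(G2)] For each $a$, at most one $t$ has $G_{a,t}\ne0$. Indeed, the type of the slot at $a+13$ decides between near and far, and then $\lambda$ determines $L$.
\item[(G3)] For each $t$, at most one near weight $G_{a,t}$ is nonzero, since $\lambda'(t)$ determines $L$. Hence $\sum_aG_{a,t}\le\eps(1+\sum_LLh_L)\le C\eps$.
\end{enumerate}
Take $\eps$ so small that the bound in (G3) is at most $\frac12$, and set
\[
m_t=\sum_aG_{a,t}U_a .
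\]
From now on $\xi$ has independent fair letters, unless stated otherwise. To obtain $\hX$ from $\xi$, resample the free letters of each readout independently, using at position $t$ the density $1+R_tm_t$ with respect to the uniform law. This is well defined, because the value of a slot has uniform mean zero and no $m_t$ involves the free letters of any readout. The process $\hX$ is stationary. For $f$ depending on coordinates $1,\dots,n$,
\begin{equation}\label{eq:density}
\E f(\hX)=\E\Bigl[f(\xi)\prod_{t=-11}^n(1+R_tm_t)\Bigr].
\end{equation}

\paragraph{Step 2: removing the letters before time $1$.}
Put $\bar U_a=\E[U_a\mid\xi_1^\infty]$, so that $\bar U_a=U_a$ for $a\ge1$. Define
\[
\bar m_t=\sum_{a\ge-11}G_{a,t}\bar U_a,\qquad F_t=1+R_t\bar m_t .
\]
We claim that, for $f$ as above,
\begin{equation}\label{eq:density2}
\E f(\hX)=\E\Bigl[f(\xi)\prod_{t=1}^nF_t\Bigr].
\end{equation}
In \eqref{eq:density}, first average over the free letters of all keys at positions $a\le-12$. These keys lie entirely before time $1$. Their values are conditionally independent with mean zero, and by (G2) each occurs in at most one factor. So they all drop out. In particular, the factors with $t\le0$ become $1$.

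By (G1), the remaining weights depend only on $\xi_1^\infty$. Among the positions $a\in[-11,0]$, at most one has a slot at $a+13$, and hence at most one has a nonzero weight. Given $\xi_1^\infty$, the product is an affine function of this one $U_a$. Taking the conditional expectation proves \eqref{eq:density2}.

Note that $\bar m_t$ depends only on $\xi_1^{t-1}$ and that $|\bar m_t|\le C\eps$. Like $m_t$, it is unchanged when we change the free letters of a readout at a positive position.

\paragraph{Step 3: the influence of a few letters.}

\begin{lem}\label{lem:influence}
Let $\xi,\xi'$ be sequences indexed by the positive integers. Suppose that they have the same fixed letters before $i$, arbitrary fixed letters on $[i,i+13)$, and common independent fair letters from $i+13$ on. Then for $k\ge1$,
\[
\sum_{t\ge i+k}\E|\bar m_t(\xi)-\bar m_t(\xi')|\le C\eps h_k .
\]
\end{lem}

\begin{proof}
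We treat the near terms first. By (G3) their contribution at any $t$ is at most $2\eps$. Suppose that $d=t-i\ge640$, and let $K$ be the largest scale with $K\le d/10$. A near term of scale $L\le K$ involves only letters from $i+13$ on, so it is the same for $\xi$ and $\xi'$. A near term of scale $L>K$ vanishes unless $[t-2K,t-K)$ is high, and this interval lies in the common random part. By \eqref{eq:fair}, the near terms contribute at most
\[
C\eps\sum_{d\ge k}e^{-c\sqrt d}\le C\eps h_k ,
\]
since \eqref{eq:regular} bounds $h_k$ below by a constant times a power of $k$.

The far term $G_{v,v+8L}\bar U_v$ depends only on letters in $[v,v+3L)$. It can differ between $\xi$ and $\xi'$ only if $i-3L<v<i+13$. Together with $v+8L\ge i+k$, this forces $L>k/9$. Fix such an $L$, and write $T,T'$ for the values of $T([v+2L,v+3L))$ on the two sequences. There are two ranges of $v$.

If $i-2L\le v<i+13$, the interval $[v+2L,v+3L)$ contains at most $13$ fixed letters. Fixing them changes $T$ by at most $C/L$, so \eqref{eq:fair} gives $\E T^4+\E T'^4\le C/L^2$. These at most $3L$ values of $v$ contribute at most $C\eps h_L$.

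If $i-3L<v<i-2L$, every factor other than $T^4$ is determined by letters before $i$. Moreover,
\[
|T^4-T'^4|\le2|T-T'|\,(T^2+T'^2)\le\frac CL\,(T^2+T'^2).
\]
By \eqref{eq:parseval}, these values of $v$ also contribute at most $C\eps h_L$.

Finally, \eqref{eq:regular} implies that the sum of $h_L$ over scales $L>k/9$ is at most $Ch_k$.
\end{proof}

\paragraph{Step 4: the hidden coefficients.}
Fix $i<j\le n$, a word $y$ of length $i-1$, and an event $A$ determined by coordinates $j,\dots,n$. Write $\E_w$ for expectation given $\xi_1^i=yw$. By \eqref{eq:density2},
\[
\P\{\hX\in A\mid\hX_1^i=yw\}=\frac{\E_w[\ind_A\prod_{t=1}^nF_t]}{\E_w[\prod_{t=1}^nF_t]}.
\]
The factors with $t\le i-12$ are constant and cancel. A factor with $t>i$ can be deleted from the denominator by averaging over the free letters of the readout at $t$. The same argument deletes it from the numerator if $i<t<j-12$. With $t_0=\max(i+1,j-12)$, we obtain
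\begin{equation}\label{eq:cond}
\P\{\hX\in A\mid\hX_1^i=yw\}=\E_w[Q_w\Pi\,\ind_A],\qquad\Pi=\prod_{t=t_0}^nF_t .
\end{equation}
Here $Q_w$ is the product of the $F_t$ over $\max(1,i-11)\le t\le i$, normalized so that $\E_wQ_w=1$. It depends only on $\xi_1^{i+12}$, and $|Q_w-1|\le C\eps$.

Suppose that $\xi,\xi'$ have common independent fair letters from $t_0$ on, independent of their earlier letters. Condition on everything except the free letters of the readouts at positions $t\ge t_0$. Then $\Pi(\xi)$ and $\Pi(\xi')$ are densities of product probability measures. Their $t$th factors differ in $L^1$ by at most $|\bar m_t(\xi)-\bar m_t(\xi')|$. Hence
\begin{equation}\label{eq:product}
\E|\Pi(\xi)-\Pi(\xi')|\le\sum_{t\ge t_0}\E|\bar m_t(\xi)-\bar m_t(\xi')| .
\end{equation}

If $j-i\ge25$, then $t_0=j-12\ge i+13$. For either value of $w$, \eqref{eq:cond} is an average of the numbers
\[
\E[\Pi\,\ind_A\mid\xi_1^{i+12}=yz],\qquad z\in\{-1,1\}^{13}.
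\]
By \eqref{eq:product} and Lemma~\ref{lem:influence}, any two of these differ by at most $C\eps h_{j-i-12}\le C\eps h_{j-i}$.

If $j-i<25$, replace $Q_w$ by $1$ in \eqref{eq:cond}. Since $\E_w\Pi=1$, the error is at most $C\eps$. Now apply \eqref{eq:product} to sequences that differ only at $i$, and average Lemma~\ref{lem:influence} over the letters in $(i,i+13)$. The two conditional probabilities differ by at most $C\eps$, which for these lags is again at most $C\eps h_{j-i}$.

We now fix $\eps=\eps(h)$ small enough that $\be_{ij}(\hX)\le h_{j-i}$ for all $i<j\le n$.

\paragraph{Step 5: the observed coefficients.}
Changing the sign of every output does not affect $\be_{ij}$, so assume $p<\frac12$ and put $\beta=1-2p$. Given a word $x$ on a set $B\subset[1,n]$, let $\P_\mu$ be the product measure for $\xi$ with means $\mu_s=\beta x_s$ on $B$ and $\mu_s=0$ elsewhere. By \eqref{eq:density},
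\begin{equation}\label{eq:obs}
\P\{X_B=x\}=2^{-|B|}\,\E_\mu\prod_{t=-11}^n(1+R_tm_t).
\end{equation}
Given the skeleton, the value of a slot at $a$ has $\P_\mu$-mean
\begin{equation}\label{eq:marked}
\tfrac14(\mu_{a+8}-\mu_{a+9})(\mu_{a+10}-\mu_{a+11}).
\end{equation}
Call $a$ {\bf marked} if this number is nonzero. The values of distinct slots are conditionally independent, and by (G2) each occurs in at most one factor of \eqref{eq:obs}. We may therefore discard every term $G_{a,t}U_aR_t$ unless both $a$ and $t$ are marked.

Let $i,j,n$ be as in \eqref{eq:entry}. Let $L$ be the least scale with $L\ge j-i$, so that $L\le64(j-i)$. Put $v=i-5L-10$. Then
\[
v-13\ge1,\qquad j\le v+8L+8,\qquad v+8L+11\le n .
\]
Define a word $y$ of length $i-1$ to be $+$ everywhere, with the following exceptions:
\begin{itemize}
\item $y$ equals $-$ on $[v+L,v+2L)$ and on $[v+3L,v+4L)$;
\item $y_{v+2L+L/4+k}=\varrho_{\lfloor k/4\rfloor}$ for $0\le k<L/2$;
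\item $y_{a+9}=y_{a+10}=-$ for $a=v-13$ and for $a=v$;
\item $y_{i-1}=-$.
\end{itemize}
Let $A$ be the event $X_{v+8L+8}^{v+8L+11}=(+,-,-,+)$. Let $\mu$ correspond to the observation of $X_1^i=yw$ together with $A$.

A position $a$ is marked exactly when $\mu$ changes both after $a+8$ and after $a+10$. The first two exceptions produce only changes that are at least four sites apart. Inspecting the remaining changes shows that the marked positions are
\[
v-13,\qquad v,\qquad v+5L,\qquad v+8L .
\]
The mean \eqref{eq:marked} is $w\beta^2/2$ at $v+5L$, and it is $-\beta^2$ at the other three. If $A$ is omitted from the observation, only the first three positions are marked.

The distances between marked positions are $13$, $3L$, $5L$, $5L+13$, $8L$ and $8L+13$. Only $5L+13$ and $8L$ are lags of weights. So just two terms survive:
\[
Y=G_{v-13,\,v+5L}\,U_{v-13}R_{v+5L},\qquad Y'=G_{v,\,v+8L}\,U_vR_{v+8L}.
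\]
Apply \eqref{eq:obs} with and without $A$, noting that $Y$ does not involve the sites of $A$. This gives
\begin{equation}\label{eq:ratio}
16\,\P\{A\mid X_1^i=yw\}=\frac{\E_\mu(1+Y)(1+Y')}{1+\E_\mu Y}=1+\E_\mu Y'+\frac{\Cov_\mu(Y,Y')}{1+\E_\mu Y}.
\end{equation}
Since $Y'$ does not involve site $i$, its mean does not depend on $w$.

To compute the covariance, put
\[
J=\ind\{\lambda(v)=L\},\qquad J'=\ind\{\lambda'(v+5L)=L\},\qquad T=T([v+2L,v+3L)).
\]
These depend on the intervals $[v+64,v+2L)$, $[v+3L,v+5L-64)$ and $[v+2L,v+3L)$, respectively. The five slot positions involved are $v-13$, $v$, $v+13$, $v+5L$ and $v+8L$. All eight intervals are disjoint. The variables $Y$ and $Y'$ share only $J$ and the slot at $v$. With $\pi=\P_\mu\{\text{key at }v\}\,\E_\mu J$, we have
\[
\Cov_\mu\bigl(\ind\{\text{key at }v\}J,\ U_vJ\bigr)=-\beta^2\pi(1-\pi).
\]
By independence of the other factors,
\begin{equation}\label{eq:cov}
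\begin{split}
\Cov_\mu(Y,Y')={}&-\eps^2Lh_L\,\beta^2\pi(1-\pi)\cdot\E_\mu J'\cdot\E_\mu T^4\cdot\P_\mu\{\text{readout at }v+13\}\\
&\quad\times\E_\mu U_{v-13}\cdot\E_\mu R_{v+5L}\cdot\E_\mu R_{v+8L}.
\end{split}
\end{equation}

We check that the probabilities and expectations in \eqref{eq:cov} are bounded away from zero in absolute value, uniformly in $L$. Under $\P_\mu$ every letter takes each value with probability at least $p$. So a slot of a given type occurs at a given position with probability between $p^9$ and $1-p$. In view of \eqref{eq:marked}, this deals with the slot factors and with $1-\pi$.

By \eqref{eq:meanZ} and the bound on the proportion of free sites, $\E_\mu T\ge\beta/2$. Hence $\E_\mu T^4\ge(\beta/2)^4$. For the same reason, $\E_\mu S(I)\ge\beta/2$ if $y$ equals $+$ on $I$, and $\E_\mu S(I)\le-\beta/2$ if $y$ equals $-$ on $I$.

Each of $J$ and $J'$ imposes one independent requirement at each scale $K\le L$. For $K<L$, an interval on which $y$ equals $+$ must be high. For $K=L$, an interval on which $y$ equals $-$ must not be high. The requirement at scale $K$ holds with probability at least $p^K$, because it holds whenever $\xi$ agrees with $y$ on that interval. By \eqref{eq:mcd}, it fails with probability at most $2e^{-c\beta^2K}$ once $K^{-1/4}\le\beta/4$. These failure probabilities are summable, so $\E_\mu J\ge c_p$ and $\E_\mu J'\ge c_p$.

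The only factor of \eqref{eq:cov} that depends on $w$ is $\E_\mu R_{v+5L}$, which is proportional to $w$. Thus $\Cov_\mu(Y,Y')=w\chi$, where $\chi$ does not depend on $w$ and $|\chi|\ge c_pLh_L$. Since $|Y|\le\frac12$, equation \eqref{eq:ratio} gives
\[
\be_{ij}(X)\ge\frac{|\chi|}{16}\ge c_pLh_L\ge c_p(j-i)h_{j-i}.
\]
This proves \eqref{eq:entry}.

It remains to bound the norms. For large $n$, every row of $\Delta(X)$ with $n/4\le i\le3n/4$ has sum at least
\[
1+c_p\sum_{k\le n/1600}kh_k\ge c_pH_n ,
\]
where the last step uses the monotonicity of $h$. Both $\|\Delta(X)\|_\infty$ and $\|\Delta(X)\|_2$ are at least the average row sum. Small values of $n$ are absorbed in the constant. The proof of Theorem~\ref{thm:main} is complete.\qed

\section{Discussion}

The same examples separate $\eta$-mixing from $\phi$-mixing. Let $\phi_k$ be the $\phi$-mixing coefficients of $\hX_1^n$. Kontorovich conjectured that
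\[
\tfrac12\sum_{k<n}\phi_k\le\|\Delta(\hX)\|_\infty ,
\]
and recorded this as open in \cite[\S1.1]{K07}. Since $d_{ij}\le2\phi_{j-i}$, Lemma~\ref{lem:diam} gives $2\sum_{k<n}\phi_k\ge\|\Delta(X)\|_\infty-1$ for any channel. By Remark~\ref{rem:rates}, the conjectured inequality fails for a stationary binary process by a factor of order at least $n/\log^an$, for any prescribed $a>1$.

It is natural to ask how much of the loss in Theorem~\ref{thm:main} is a loss of concentration itself. For a process $W$ of length $n$, let $\mathsf M(W)$ be the least constant such that
\[
\log\E e^{f(W)-\E f(W)}\le\frac{\mathsf M(W)}8\sum_kc_k^2
\]
whenever $|f(x)-f(x')|\le\sum_kc_k\ind\{x_k\ne x_k'\}$ for all $x,x'$. McDiarmid's inequality says that $\mathsf M\le1$ for independent symbols. The martingale method gives $\mathsf M\le\|\Delta\|_2^2$ in general \cite{CCKR,KRag}. The upper bound in the next statement is a standard conditioning argument; the point is that it cannot be improved.

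\begin{prop}
Every hidden/observed pair satisfies $\mathsf M(X)\le\mathsf M(\hX)+1$. For all $M,\eps>0$ there is a pair of finite length with $\mathsf M(\hX)\le M+\eps$ and $\mathsf M(X)\ge M+1-\eps$.
\end{prop}

\begin{proof}
Given $\hX$, the observed symbols are independent. The function $\hat x\mapsto\E[f(X)\mid\hX=\hat x]$ has the same coefficients $c_k$ as $f$. Apply McDiarmid's inequality conditionally, and then the definition of $\mathsf M(\hX)$.

For the example, put $\ell(a)=\log\frac{1-a}a$ for $0<a<\frac12$. The Kearns--Saul inequality \cite{KS,BK} implies that a Bernoulli$(a)$ variable $B$ satisfies
\[
\log\E e^{s(B-a)}\le\frac{s^2}{4\ell(a)}\qquad(s\in\mathbb R).
\]
Let $n=Nb$. Take independent Bernoulli variables $B_0,\dots,B_N$, where $B_1,\dots,B_N$ have mean $a$ and $B_0$ has mean $a_0$ defined by $\ell(a_0)=2na^2/M$. Let $\hX$ equal $B_0B_l$ throughout its $l$th block of length $b$.

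Expose $B_0,B_1,\dots,B_N$ in turn. The first changes the conditional mean of $f(\hX)$ within a range of length at most $a\sum_kc_k\le a(n\sum_kc_k^2)^{1/2}$. Each later one does so within a range of length at most the sum of the $c_k$ over its block. The Kearns--Saul and Cauchy--Schwarz inequalities give
\[
\mathsf M(\hX)\le M+2b/\ell(a).
\]

Let the channel send $1$ to a symbol $\star$, and send $0$ to $\pm\frac12$ with equal probabilities. Define a function $\varphi$ of a block as follows. On the block of all stars, it equals $b'=b-b^{2/3}$. On a block without stars, it is the sum of the entries clipped to $[-b^{2/3},b^{2/3}]$. This function is $1$-Lipschitz in the unnormalized Hamming metric, and we extend it to all blocks with the same constant.

Let $f$ be $s>0$ times the sum of $\varphi$ over the blocks, so that we may take $c_k=s$. Let $V$ be the clipped sum of $b$ independent fair $\pm\frac12$ variables. As $N\to\infty$, we have $\E f(X)\to0$ and $N^{-1}\log a_0\to-2ba^2/M$. Restricting $\E e^{f(X)}$ to the event $B_0=1$ gives
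\[
\liminf_{N\to\infty}\mathsf M(X)\ge\frac8{bs^2}\left[\log\bigl(ae^{sb'}+(1-a)\E e^{sV}\bigr)-\frac{2ba^2}M\right].
\]
Set $a=Ms/4$ and let $s\to0$. The right side tends to $2Mb'/b-M+4\E V^2/b$, which tends to $M+1$ as $b\to\infty$. It suffices to choose $b$ large, then $s$ small, and then $N$ large.
\end{proof}

Thus a channel can nearly double the constant of a process that is almost as concentrated as an independent sequence, but it never adds more than one. The observed processes of Remark~\ref{rem:rates} have $\mathsf M(X)\le2.03$ for every $n$, although \eqref{eq:KR} applied directly to them is vacuous for large $n$. Outside the Markov case, one should apply the matrix bound to the hidden process and account for the channel afterwards.

We have not settled two finer points. The chains showing that $r$ is sharp start from independent symbols, and we do not know the best factor for stationary chains of order $r$. Also, for rates such as $1/(k\log^a(k+1))$, the entrywise bounds in Theorem~\ref{thm:main} differ by a logarithm, although the bounds on the norms match.

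\end{document}
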